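\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\eins}{\boldsymbol{1}}
\newcommand{\fM}{f_{\mathrm{D},\mathrm{M}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\bias}{bias}

\title{Local Adaptivity without Boosting:\\ The Exact Price of Voting in Parallel Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that local adaptivity, which has been put forward as the advantage of boosting over parallel ensembles, does not require sequential training. Nor does it require using the labels to choose a partition, a bin width or a weight. It is enough to aggregate by a vote. The \textit{median ensemble histogram transform} (\textit{MEHT}) takes the median of independently drawn histograms with random bin widths, each fitted to a random subsample. Without tuning, it attains the rate $n^{-2\alpha/(2\alpha+d)+o(1)}$ at every point, where $\alpha\in(0,1]$ is the H\"older exponent at that point. We then determine the price of adapting by a vote. For the best median of label-independent local averages, adapting to an interval of exponents divides the effective sample size by $4^{\sqrt{\theta\log_2 n}}$, up to powers of $\log n$, where $\theta$ is an explicit function of the interval. For the best mean the factor is $n^{\theta/(1+\theta)}$. We also prove that the median beats every such mean by a power of $n$ on functions of bounded variation, and that majority voting adapts in classification where probability averaging cannot.
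\end{abstract}

\section{Introduction}

An ensemble method is specified by how its base learners are trained and by how their predictions are combined. Training is sequential in boosting \cite{Friedman01} and parallel in bagging and random forests \cite{Breiman96,Breiman01}. The predictions of a parallel ensemble are combined either by a mean or by a vote. In regression, the counterpart of the majority vote is the median \cite{Buhlmann03}.

Much of the precise theory of parallel ensembles concerns partitions drawn without looking at the labels. Examples are purely random forests \cite{ArlotGenuer}, Mondrian forests \cite{MGS} and the \textit{parallel ensemble histogram transform} (\textit{PEHT}) \cite{HLLW}. These ensembles are minimax optimal over H\"older classes once their resolution is tuned. However, no single resolution suits a target function that is rough in some places and smooth in others.

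Hang \cite{Hang} proposed this difficulty as an explanation for the success of boosting. The \textit{adaptive boosting histogram transform} (\textit{ABHT}) of that paper selects bin widths and stopping regions stage by stage. Its upper bound under spatially varying smoothness is compared with a lower bound for PEHT, and the gap is attributed to sequential training. But PEHT is both parallel and a mean. This raises the question of which property is the obstacle. Can independently trained histograms, none of which adapts to anything, be locally adaptive as an ensemble?

We show that they can, and we determine at what cost. Our contributions are the following.

\textit{(i)} We prove a pointwise oracle inequality for the median of subsampled histogram transforms, valid for every distribution of the covariates. All bin widths, partitions and subsamples are drawn before the data are seen. Under the nested H\"older model of \cite{Hang}, the resulting risk bound has the form stated there for ABHT, with a subpolynomial loss in place of a small power of $n$.

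\textit{(ii)} We prove a matching lower bound for \emph{every} weighted median of label-independent local averages, whatever the number and shape of its members. Call $\Lambda$ the price of adaptation if the pointwise risk is at most $(\Lambda/n)^{2\alpha/(2\alpha+d)}$ for all $\alpha\in[\alpha_-,\alpha_+]$. With $\theta=\frac{d}{2\alpha_-+d}-\frac{d}{2\alpha_++d}$, the smallest prices are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Estimators & Price & Reference\\
\midrule
Means of local averages & $\asymp n^{\theta/(1+\theta)}$ & Theorem \ref{thm:mean}\\
Medians of local averages & $4^{\sqrt{\theta\log_2 n}+O(\log\log n)}$ & Theorem \ref{thm:price}\\
All estimators & $\asymp\log n$ & classical \cite{Lepski,BrownLow}\\
\bottomrule
\end{tabular}
\end{center}

\textit{(iii)} We obtain polynomial gaps between voting and averaging for integrated losses. They hold in regression over functions of bounded variation in every dimension, and in classification with unknown smoothness.

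Section \ref{sec:prelim} fixes the setting and Section \ref{sec:methods} defines the ensembles. Section \ref{sec:main} states the main results and relates them to earlier work. Section \ref{sec:error} gives the error analysis, and Section \ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Let $\X=[0,1]^d$. We write $\mu$ for the Lebesgue measure, $\|\cdot\|$ for the Euclidean norm and $\ball(x,\rho)$ for the closed ball. Throughout, $\lambda:=\log n$ is the natural logarithm of the sample size, and $\sgn 0=0$. The positive constants $c,C$ may change from line to line. They, and the meaning of ``large $n$'', depend only on $d$ and on the constants and exponents in the relevant assumptions.

\subsection{Least Square Regression}

The data $D=(X_i,Y_i)_{i=1}^n$ are independent copies of $(X,Y)\in\X\times\mathbb{R}$. The target is $f(x)=\E[Y\mid X=x]$, and we always suppose $|f|\le1$. The excess least square risk of $\hat f$ is $\|\hat f-f\|^2_{L_2(\Prob_X)}$. Probabilities and expectations include the randomization of the ensemble.

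\begin{assumption}\label{ass:noise}
There are $\sigma_0,\sigma_1>0$ with $\mathrm{Var}(Y\mid X)\ge\sigma_0^2$ and $\E[|Y|^3\mid X]\le\sigma_1^3$ almost surely.
\end{assumption}

\begin{assumption}\label{ass:design}
$\Prob_X$ has a density on $\X$ that is bounded above and bounded away from zero.
\end{assumption}

Our lower bounds for regression are proved in the \emph{Gaussian model}. There $X$ is uniform on $\X$ and $Y=f(X)+\varepsilon$, with $\varepsilon\sim\mathcal N(0,1)$ independent of $X$. This model satisfies both assumptions.

\subsection{Histogram Transform (HT)}

Following \cite{HLLW,Hang}, a histogram transform with bin width $h$ is a map $H(x)=Rx/h+b$. Here $R$ is a uniformly random rotation and $b$ is independent of $R$ and uniform on $[0,1]^d$. The cell of $x$ is $A_H(x)=\{x'\in\X:\lfloor H(x')\rfloor=\lfloor H(x)\rfloor\}$, and its diameter is at most $\sqrt d\,h$. The fractional part of $H(x)$ is uniformly distributed, so
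\begin{equation}\label{eq:shift}
\Prob\bigl(A_H(x)\supset\ball(x,h/\lambda)\cap\X\bigr)\ge1-2d/\lambda .
\end{equation}
For a cell with $\Prob_X(A)>0$ we put $f_A=\E[Y\mid X\in A]$.

\subsection{Smoothness Classes}

For $\alpha\in(0,1]$, let $\mathcal C^\alpha$ be the set of $f:\X\to[-1,1]$ with $|f(x)-f(x')|\le\|x-x'\|^\alpha$ for all $x,x'$. Let $\mathcal V$ be the set of $f:\X\to[-1,1]$ with
\[
\int_{\X\cap(\X-y)}|f(x+y)-f(x)|\,dx\le\|y\|\qquad\text{for all }y\in\mathbb R^d .
\]
It contains every $f:\X\to[-1,1]$ of total variation at most one. The next assumption is the nested model of \cite{Hang}, with sets of arbitrary shape.

\begin{assumption}\label{ass:nested}
There are measurable sets $\X=B_1\supsetneq\dots\supsetneq B_K\supsetneq B_{K+1}=\emptyset$, exponents $0<\alpha_1<\dots<\alpha_K\le1$ and a constant $c_L$ such that $|f(x)-f(x')|\le c_L\|x-x'\|^{\alpha_k}$ for all $x,x'\in B_k$. We write $\Delta B_k=B_k\setminus B_{k+1}$.
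\end{assumption}

\section{Parallel Ensemble Learning Methods}\label{sec:methods}

\subsection{Mean and Median Ensembles}

\begin{definition}\label{def:ens}
Let $\omega$ be a random seed independent of $D$, and let $\mathcal G=\sigma(\omega,X_1,\dots,X_n)$. Consider finitely many base learners
\[
g_t(x)=\sum_{i=1}^na_{ti}(x)Y_i,\qquad a_{ti}(x)\ge0,\quad\sum_{i=1}^n a_{ti}(x)=1,
\]
with weights $w_t(x)\ge0$ that sum to one. All $a_{ti}$ and $w_t$ are measurable functions of $(x,\omega,X_1,\dots,X_n)$. A \emph{mean ensemble} returns $\sum_tw_t(x)g_t(x)$. A \emph{median ensemble} returns a number $z$ such that each of the sets $\{t:g_t(x)<z\}$ and $\{t:g_t(x)>z\}$ has weight at most $1/2$. In both cases the output is clipped to $[-1,1]$.
\end{definition}

The base learners may be histogram transforms, purely random or Mondrian trees, nearest neighbor rules, or smoothers with nonnegative kernels. Any mixture of resolutions and any label-independent resampling scheme are allowed. A base learner \emph{abstains} at $x$ if $w_t(x)=0$. PEHT, with empty cells abstaining, is a mean ensemble.

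\subsection{Median Ensemble Histogram Transform (MEHT)}

MEHT has levels $l=0,\dots,L$ with bin widths $h_0>\dots>h_L$. Put
\[
\beta=2+\lambda^{-1/2},\qquad W=\sum_{l=0}^L\beta^l,\qquad q_l=\lceil\lambda^4\beta^{2l}\rceil,\qquad k_l=\lfloor n/q_l\rfloor .
\]

\begin{algorithm}[h]
\caption{Median Ensemble Histogram Transform}\label{alg}
\KwIn{Data $D$; bin widths $h_0>\dots>h_L$; number of base learners $T\ge q_L$.}
\For{$t=1,\dots,T$, independently,}{
Draw a level $l$ with probability $\beta^l/W$\;
Draw a histogram transform $H$ with bin width $h_l$\;
Draw $k_l$ of the $n$ observations uniformly without replacement\;
At $x$, let $g_t(x)$ be the mean of the drawn labels in $A_H(x)$, and abstain if there are fewer than $q_l$ of them\;
}
\KwOut{$\fM(x)$, a median of the non-abstaining predictions, clipped to $[-1,1]$. If all abstain, the clipped mean of all labels.}
\end{algorithm}

Thus each level has about twice as many base learners as the preceding one, and each of them sees about a quarter as many observations. We will use the bin widths
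\begin{equation}\label{eq:ladder}
h_l^d=h_0^d\,2^{-l(2L-l)},\qquad h_0\le1,\qquad 1\le L\le\bigl\lceil\sqrt{\log_2n}\,\bigr\rceil,
\end{equation}
and write $\Gamma_n=\lambda^{d+5}4^L$. The \emph{default} choice is $h_0=1$ and $L=\lceil\sqrt{\log_2n}\,\rceil$. It depends only on $n$ and $d$. Both $\Gamma_n$ and the required number $q_L$ of base learners are $n^{o(1)}$.

\section{Main Results}\label{sec:main}

\subsection{Local Adaptivity of MEHT}

Let $\bias_j(x)$ be the supremum of $|f_A-f(x)|$ over all cells $A\ni x$ of positive probability with bin width in $\{h_j,\dots,h_L\}$. Put $m_j(x)=k_j\Prob_X(\ball(x,h_j/\lambda))$.

\begin{theorem}\label{thm:oracle}
Let Assumption \ref{ass:noise} hold. Let $\Prob_X$ and $h_0>\dots>h_L$ be arbitrary, with $L+1\le\lambda$. For $n\ge n_0(d,\sigma_0,\sigma_1)$ and every $x\in\X$, with probability at least $1-n^{-2}$,
\[
|\fM(x)-f(x)|\le e(x):=\min_{j:\ m_j(x)\ge2q_j}\Bigl\{\bias_j(x)+\sigma_1\sqrt{\lambda/m_j(x)}\Bigr\},
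\]
where $\min\emptyset=\infty$.
\end{theorem}

The minimizing level depends on $x$, $f$ and $\Prob_X$. The median attains its bias--variance bound, although no step of Algorithm \ref{alg} compares levels or estimates an error.

\subsection{Upper Bounds for MEHT}

\begin{theorem}\label{thm:rates}
Let Assumptions \ref{ass:noise} and \ref{ass:design} hold. For large $n$, the default MEHT satisfies the following.
\begin{itemize}
\item[(i)] If $x\in\X$, $\alpha\in(0,1]$ and $|f(x')-f(x)|\le c_L\|x'-x\|^\alpha$ for all $x'\in\X$, then
\[
\E\bigl(\fM(x)-f(x)\bigr)^2\le C(\Gamma_n/n)^{\frac{2\alpha}{2\alpha+d}}.
\]
\item[(ii)] Under Assumption \ref{ass:nested}, let $\Delta B_k^+$ be the set of points of $\mathbb R^d$ within distance $(\Gamma_n/n)^{1/(2\alpha_k+d)}$ of $\Delta B_k$. Then
\[
\E\|\fM-f\|_{L_2(\Prob_X)}^2\le C\log n\sum_{k=1}^K\mu(\Delta B_k^+)\,(\Gamma_n/n)^{\frac{2\alpha_k}{2\alpha_k+d}},
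\]
uniformly over the sets $B_k$.
\item[(iii)] Uniformly over $f\in\mathcal V$,
\[
\E\|\fM-f\|_{L_2(\Prob_X)}^2\le n^{-\min\{\frac2{2+d},\,\frac1d\}+o(1)}.
\]
\end{itemize}
\end{theorem}

For the nested cubes of \cite{Hang} we have $\mu(\Delta B_k^+)=\mu(\Delta B_k)+o(1)$. Part (ii) then has the form of \cite[Theorem 1]{Hang}, without the loss of order $\delta$ in the exponents there. The exponent in (iii) is the minimax exponent for bounded functions of bounded variation; see \cite{ALM} for the white noise model.

\subsection{Lower Bound for Median Ensembles}

Fix $x_0\in\X$ and $0<\alpha_-<\alpha_+\le1$, and put
\[
\theta=\frac{d}{2\alpha_-+d}-\frac{d}{2\alpha_++d}\in(0,1).
\]

\begin{definition}
The \emph{price of adaptation} $\Lambda(\hat f)$ is the smallest $\Lambda\ge1$ such that, in the Gaussian model,
\[
\sup_{f\in\mathcal C^\alpha}\E\bigl(\hat f(x_0)-f(x_0)\bigr)^2\le(\Lambda/n)^{\frac{2\alpha}{2\alpha+d}}\qquad\text{for all }\alpha\in[\alpha_-,\alpha_+].
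\]
\end{definition}

The next theorem is our main result. It shows that the subpolynomial loss of MEHT is inherent in voting, including the constant in its exponent.

\begin{theorem}\label{thm:price}
There is $C=C(d,\alpha_-,\alpha_+)$ such that, for large $n$,
\[
(\log n)^{-C}\,4^{\sqrt{\theta\log_2n}}\ \le\ \inf_{\hat f}\Lambda(\hat f)\ \le\ C(\log n)^{d+5}\,4^{\sqrt{\theta\log_2n}},
\]
where the infimum runs over all median ensembles. The upper bound is attained by MEHT with the bin widths \eqref{eq:ladder}, $L=\lceil\sqrt{\theta\log_2n}\,\rceil$ and $h_0=(\Gamma_n/n)^{1/(2\alpha_++d)}$.
\end{theorem}

\subsection{Comparison of Voting and Averaging}

\begin{theorem}\label{thm:mean}
In the Gaussian model, the following hold for large $n$.
\begin{itemize}
\item[(i)] The infimum of $\Lambda(\hat f)$ over all mean ensembles is of exact order $n^{\theta/(1+\theta)}$.
\item[(ii)] Every mean ensemble satisfies $\sup_{f\in\mathcal V}\E\|\hat f-f\|_{L_2(\mu)}^2\ge c\,n^{-1/(d+1)}$.
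\end{itemize}
\end{theorem}

Part (ii) also covers mean ensembles designed with knowledge of the class $\mathcal V$. By Theorem \ref{thm:rates}(iii), the default MEHT is polynomially faster in every dimension.

Now let $Y\in\{-1,1\}$. The excess risk of a classifier $\hat y$ is $\mathcal E(\hat y)=\E\bigl[|f(X)|\eins\{\hat y(X)\ne\sgn f(X)\}\bigr]$, with $X$ independent of the data. The \emph{hard vote} of MEHT predicts $1$ exactly when $\sum_t\sgn g_t(x)>0$, where the sum is over the non-abstaining base learners. A \emph{soft vote} predicts $1$ exactly when a mean ensemble is positive, that is, when the averaged frequency of class $1$ exceeds one half.

\begin{theorem}\label{thm:class}
For large $n$ the following hold.
\begin{itemize}
\item[(i)] Let Assumption \ref{ass:design} hold, let $f\in\mathcal C^\alpha$, and suppose that $\Prob_X(0<|f|\le u)\le c_\gamma u^\gamma$ for all $u>0$, where $\gamma\ge0$. Then the hard vote of the default MEHT satisfies
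\[
\mathcal E(\hat y)\le C(\Gamma_n/n)^{\frac{\alpha(1+\gamma)}{2\alpha+d}}+n^{-2}.
\]
\item[(ii)] Let $X$ be uniform. For every soft vote there is $\alpha\in\{\alpha_-,\alpha_+\}$ with
\[
\sup_{f\in\mathcal C^\alpha}\mathcal E(\hat y)\ge c\,n^{-\frac{1}{1+\theta}\cdot\frac{\alpha}{2\alpha+d}}.
\]
\end{itemize}
\end{theorem}

For $\alpha\gamma\le d$ the exponent in (i) is the minimax exponent \cite{AT}. Taking $\gamma=0$ in (i) shows the gap to (ii).

\subsection{Comments and Discussions}

\paragraph{Locally adaptive methods.} Local adaptivity with a logarithmic price is classical. It is attained by comparing estimates across bandwidths \cite{Lepski,LMS,GN} and by wavelet shrinkage. Recent results establish it for Bayesian trees \cite{RR}, for online aggregation of local experts \cite{LGW}, and, under structural assumptions, for CART with an impurity-based stopping rule \cite{XCT}. The last paper also shows that a single minimum leaf size cannot be spatially adaptive. For Mondrian forests, \cite{MGS} obtain adaptation to global smoothness by an additional aggregation step. All these methods use the labels to choose or to weight resolutions. We do not improve their rates. Our results show that an unweighted vote over label-independent resolutions attains the optimal exponents, and they identify its exact price. The suboptimality of linear estimators is well known \cite{DJ}, and Theorem \ref{thm:mean} is a version of it for our setting.

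\paragraph{Medians and votes.} Breiman \cite{Breiman96} observed that voting makes a classifier nearly optimal at points where it is right more often than not. Medians of subsample estimators have been analyzed through normal approximation by Minsker \cite{Minsker}, and we borrow this use of the Berry--Esseen theorem. Medians of local averages at one resolution are studied for their robustness in \cite{BG}. Random tree depths are explored empirically in \cite{Krabel}. Doubling weights are the standard way to write a decision list as a weighted majority; see \cite{KS}. Two related benefits of medians are edge preservation by two-scale median filters \cite{AD} and adaptation to smoothness in numerical integration \cite{GL}. We are not aware of an earlier result on adaptation by a vote across resolutions, or of a lower bound like that of Theorem \ref{thm:price}.

\paragraph{The source of the price.} The lower bound uses the fact that a local average has positive density at its own mean, so the votes of fine base learners react to small perturbations. Artificial offsets remove this sensitivity. The following proposition is essentially the rule of \cite{Lepski,GN} written as a median. Unlike MEHT, it requires the noise level.

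\begin{proposition}\label{prop:offset}
In the Gaussian model, for $0\le l\le\lceil\log_2n\rceil$, let $\nu_l$ and $\bar Y_l$ be the number and the mean of the labels in the dyadic cube of side $2^{-l}$ containing $x_0$. For each $l$ with $\nu_l>0$, give weight proportional to $2^l$ to both numbers $\bar Y_l\pm\sqrt{6\lambda/\nu_l}$. Their clipped weighted median has price $O(\log n)$.
\end{proposition}

\paragraph{Scope.} The results are asymptotic, and we have not optimized the powers of $\log n$ or tested the algorithm numerically. The lower bounds concern nonnegative, label-independent weights. They do not cover CART splits or selection by cross-validation.

\section{Error Analysis}\label{sec:error}

\subsection{Error Analysis for MEHT}\label{sec:errorup}

We analyze a median through the outcome of a vote. A \emph{ballot} is a function $v\in[-1,1]$ of the level, the transform and the unordered subsample of one base learner. Let $v_1,\dots,v_T$ be the ballots cast in Algorithm \ref{alg}. Let $\bar v_l$ be the expected ballot at level $l$, where the expectation is also over the data.

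The first proposition says that a very small expected lead decides the vote. This is where subsampling is used.

\begin{proposition}\label{prop:vote}
Let $\lambda\ge\max\{2,L+1\}$. If $\sum_l\beta^l\bar v_l\ge1/2$, then $\sum_tv_t>0$ with probability at least $1-(\lambda+1)e^{-\lambda^2/32}$.
\end{proposition}

The second proposition provides the lead. A well-chosen level is nearly unanimous and outvotes all coarser levels together. The finer levels are much more numerous, but their ballots are at worst nearly fair coins.

\begin{proposition}\label{prop:edge}
In the setting of Theorem \ref{thm:oracle}, suppose $e(x)<\infty$. Let $v=0$ if the base learner abstains at $x$, $v=1$ if its prediction is at most $f(x)+e(x)$, and $v=-1$ otherwise. Then $\sum_l\beta^l\bar v_l\ge1/2$.
\end{proposition}

Level $j$ loses a factor of about $4^j$ in sample size through subsampling. The spacing \eqref{eq:ladder} loses about $4^{L-j}$ through rounding the bin width. The total loss is therefore the same at all levels.

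\begin{proposition}\label{prop:ladder}
Let Assumptions \ref{ass:noise} and \ref{ass:design} hold and use the bin widths \eqref{eq:ladder}. Let $h\in[h_L,h_0]$ satisfy $nh^d\ge\Gamma_n^2$, and let $j(h)$ be the first level with $h_j\le h$. Then, for large $n$ and all $x\in\X$,
\[
e(x)\le\bias_{j(h)}(x)+C\sqrt{\Gamma_n/(nh^d)} .
\]
\end{proposition}

\subsection{Error Analysis for General Median Ensembles}\label{sec:errorlow}

Work in the Gaussian model at the point $x_0$, conditionally on $\mathcal G$. For a function $u$ on $\X$ put
\[
u_t=\sum_ia_{ti}u(X_i),\qquad \xi_t=\sum_ia_{ti}\varepsilon_i,\qquad s_t^2=\sum_ia_{ti}^2,
\]
and
\[
S(u)=\sum_tw_t\sgn(u_t+\xi_t),\qquad p(u)=\Prob(S(u)<0\mid\mathcal G).
\]
If the target is $u$ and $S(u)<0$, then every median is negative. Hence an accurate ensemble has small $p(u)$ whenever $u$ is smooth and $u(x_0)$ is sufficiently positive. The central quantity is
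\[
\Psi(y)=\sum_tw_tF_t(y),\qquad F_t(y)=\Prob(|\xi_t|\le y\mid\mathcal G),\qquad y>0.
\]
It is the expected weight of the votes that change when a constant target moves from $-y$ to $y$. It is positive and increasing.

The next proposition turns accuracy, which is a statement in probability, into a linear inequality between these expected weights.

\begin{proposition}\label{prop:balance}
For every function $u$,
\[
\bigl(1-14p(u)\bigr)\sum_{t:\,u_t<0}w_tF_t(|u_t|)\le\sum_{t:\,u_t>0}w_tF_t(u_t).
\]
\end{proposition}

We apply it to the cusps
\[
u^{\alpha,r}(x)=r-\min\{\|x-x_0\|^\alpha,1\},\qquad 0<r\le1,
\]
which belong to $\mathcal C^\alpha$, and to undetectable perturbations of a constant. The cusp forces fine base learners to carry about half of $\Psi(r)$. The perturbed constant limits how much they can carry.

\begin{proposition}\label{prop:halving}
Let $\alpha\in(0,1]$, $0<r\le1/4$, $Q\ge1$, $0<r_*\le r/(4Q)$ and $\eta\le10^{-4}$. Suppose that $p(u^{\alpha,r})\le\eta$, that $p(r_*)\le\eta$ for the constant function $r_*$, and that $\ball(x_0,(4r)^{1/\alpha})$ contains at most $(Q/r)^2$ of the $X_i$. Then $\Psi(r)\le30Q\Psi(r_*)$, and
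\begin{equation}\label{eq:halving}
\Psi(y)\le\frac{\Psi(r)}{2-14\eta}+10Q\,\frac yr\,\Psi(r_*)\qquad\text{for }0<y\le r.
\end{equation}
\end{proposition}

\subsection{Error Analysis for Mean Ensembles}\label{sec:errormean}

Before clipping, a mean ensemble is a single local average $g(x)=\sum_ia_i(x)Y_i$. If it finds the sign of a small constant, then it overlooks small bumps.

\begin{proposition}\label{prop:mean}
Let $X$ be uniform, with either standard Gaussian noise or labels in $\{-1,1\}$. There are $c_1,c_2>0$, depending only on $d$, with the following property. Suppose that $\Prob(g(X)\le0)\le c_1$ under a constant target $r\in(0,1/2]$. Let $1/h$ be an integer with $r^2nh^d\le c_1$, and split $\X$ into cubes $A$ of side $h$. Let $0\le\varphi_A\le\eins_A$, with $\varphi_A=1$ on the concentric cube of side $h/2$. Then for every $\zeta\in(0,1]$ and every integer $1\le M\le h^{-d}/8$ there is a set $\mathcal A$ of $M$ cubes such that, under the target $f=\zeta(\sum_{A\in\mathcal A}\varphi_A-1/2)$,
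\[
\Prob\bigl(f(X)=\zeta/2,\ g(X)<0\bigr)\ge c_2Mh^d .
\]
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs Related to MEHT}

\subsubsection{Proofs Related to Section \ref{sec:errorup}}

We use two classical inequalities. First, a U-statistic $U$ of order $k$ in $n$ i.i.d.\ variables, with kernel in $[-1,1]$, satisfies
\begin{equation}\label{eq:hoeffding}
\Prob(U\le\E U-z)\le\exp(-\lfloor n/k\rfloor z^2/2),\qquad z>0;
\end{equation}
see \cite[Section 5]{Hoeffding}. Second, by the Berry--Esseen theorem, the mean $\bar Z$ of $m$ i.i.d.\ centered variables satisfies
\begin{equation}\label{eq:BE}
\Prob(\bar Z\le0)\ge\frac12-\frac{\E|Z|^3}{(\E Z^2)^{3/2}\sqrt m}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:vote}]
Let $U_l$ be the expected ballot at level $l$ given $D$. It is a U-statistic of order $k_l$ with mean $\bar v_l$, whose kernel is the ballot averaged over the transform. (If $k_l=0$, it is constant.) Since $\lfloor n/k_l\rfloor\ge q_l$, inequality \eqref{eq:hoeffding} gives
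\[
\Prob\Bigl(U_l\le\bar v_l-\frac{\beta^{-l}}{4\lambda}\Bigr)\le\exp\Bigl(-\frac{q_l\beta^{-2l}}{32\lambda^2}\Bigr)\le e^{-\lambda^2/32}.
\]
There are at most $\lambda$ levels. Outside the union of these events,
\[
\E[v_t\mid D]=\frac1W\sum_l\beta^lU_l\ge\frac1{4W}.
\]
Given $D$ the ballots are i.i.d. So for such $D$, inequality \eqref{eq:hoeffding} with $k=1$ gives $\Prob(\sum_tv_t\le0\mid D)\le\exp(-T/(32W^2))$. This is at most $e^{-\lambda^2/32}$, because $W\le2\beta^L$ and $T\ge\lambda^4\beta^{2L}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:edge}]
Let $j$ attain the minimum defining $e(x)$. Write $m_j=m_j(x)$ and $z=\sigma_1\sqrt{\lambda/m_j}$. For one base learner, let $A$ be the cell of $x$ and $m$ the number of subsampled observations in $A$. Given the level, $A$ and $m\ge1$, the labels of these observations are i.i.d.\ with mean $f_A$. Their variance lies in $[\sigma_0^2,\sigma_1^2]$, and their third absolute central moment is at most $8\sigma_1^3$. At every level $l\ge j$ we have $f_A+z\le f(x)+e(x)$.

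\emph{Levels $l>j$.} If $m<q_l$, then $v=0$. Otherwise $v=1$ whenever the prediction is at most $f_A$. Hence \eqref{eq:BE} gives $\bar v_l\ge-Cq_l^{-1/2}\ge-C\lambda^{-2}\beta^{-l}$.

\emph{Level $j$.} By \eqref{eq:shift}, with probability at least $1-2d/\lambda$ the cell contains $\ball(x,h_j/\lambda)\cap\X$. Given such a cell, $m$ is binomial with mean at least $m_j$. By Chebyshev's inequality, $m\ge m_j/2\ge q_j$ except with probability $4/m_j\le1/\lambda$. Given such an $m$, the prediction differs from $f_A$ by $z$ or more with probability at most $2\sigma_1^2/(m_jz^2)=2/\lambda$. Hence $\bar v_j\ge1-(4d+6)/\lambda$.

\emph{Levels $l<j$.} Here we use only $\bar v_l\ge-1$.

Since $\sum_{l<j}\beta^l=(\beta^j-1)/(\beta-1)$, we obtain
\[
\sum_l\beta^l\bar v_l\ge\beta^j\Bigl(1-\frac1{\beta-1}-\frac{4d+6}\lambda\Bigr)+\frac1{\beta-1}-\frac C\lambda .
\]
We have $1-1/(\beta-1)=1/(1+\sqrt\lambda)$, so the bracket is nonnegative for large $n$. The sum of the last two terms tends to one.
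\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ladder}]
Let $j=j(h)$. If $j\ge1$, then $h<h_{j-1}$ and $h_j^d/h_{j-1}^d=2^{-(2L-2j+1)}$. If $j=0$, then $h=h_0$. In both cases $h_j^d\ge h^d4^{j-L}/2$.

Since $(\beta/2)^{2L}\le\exp(L/\sqrt\lambda)\le C$, we have $q_j\le C\lambda^44^j$. For large $n$ it follows that $k_j\ge cn\lambda^{-4}4^{-j}$. Assumption \ref{ass:design} now gives
\[
m_j(x)\ge c\,k_j(h_j/\lambda)^d\ge\frac{c\,nh^d}{\lambda^{d+4}4^L}=\frac{c\lambda nh^d}{\Gamma_n}.
\]
The right-hand side is at least $c\lambda\Gamma_n$, which exceeds $2q_j$ for large $n$. So $j$ is admissible in the minimum defining $e(x)$, and the claim follows.
\end{proof}

\subsubsection{Proofs of the Upper Bounds}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
We may suppose $e(x)<\infty$. Use the ballot of Proposition \ref{prop:edge}. If $\sum_tv_t>0$, then more than half of the non-abstaining predictions are at most $f(x)+e(x)$, and so is every median. Replacing $Y$ by $-Y$ treats the other side. Clipping does not increase the error. By Proposition \ref{prop:vote}, the failure probability is at most $2(\lambda+1)e^{-\lambda^2/32}$, which is below $n^{-2}$ for large $n$.
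\end{proof}

In particular,
\begin{equation}\label{eq:mse}
\E\bigl(\fM(x)-f(x)\bigr)^2\le\min\{e(x),2\}^2+4n^{-2}.
\end{equation}
We will also use that $\bias_{j(h)}(x)$ is at most the supremum of $|f-f(x)|$ over $\ball(x,\sqrt d\,h)\cap\X$.

\begin{proof}[Proof of Theorem \ref{thm:rates}]
Put $N=n/\Gamma_n$. For the default bin widths $h_L^d\le1/n$. So Proposition \ref{prop:ladder} applies to every $h\le1$ with $nh^d\ge\Gamma_n^2$.

(i) Take $h=N^{-1/(2\alpha+d)}$ and use \eqref{eq:mse}.

(ii) Put $\rho_k=N^{-1/(2\alpha_k+d)}$ and $\delta_k(x)=\mathrm{dist}(x,\Delta B_k)$, and let
\[
h=h(x)=\min_k\max\bigl\{\rho_k,\ \delta_k(x)/(2\sqrt d)\bigr\}\in[\rho_1,\rho_K].
\]
Let $k$ be the smallest index for which $\Delta B_k$ meets $\ball(x,\sqrt d\,h)$. Then $\ball(x,\sqrt d\,h)\cap\X\subset B_k$. Moreover $\delta_k(x)/(2\sqrt d)<h$, which forces $h\le\rho_k$. Thus $\bias_{j(h)}(x)\le Ch^{\alpha_k}\le C(Nh^d)^{-1/2}$, and
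\[
e(x)^2\le\frac{C}{Nh(x)^d}\le\frac CN\sum_{k=1}^K\max\{\rho_k,\delta_k(x)\}^{-d}.
\]
Choose a maximal $\rho_k$-separated subset $Z_k$ of $\Delta B_k$. Comparing volumes gives $\#Z_k\le C\mu(\Delta B_k^+)\rho_k^{-d}$. Every $x$ is within distance $3\max\{\rho_k,\delta_k(x)\}$ of $Z_k$. Therefore
\[
\int_\X\max\{\rho_k,\delta_k(x)\}^{-d}dx\le C\sum_{z\in Z_k}\int_\X\max\{\rho_k,\|x-z\|\}^{-d}dx\le C\lambda\,\mu(\Delta B_k^+)\rho_k^{-d}.
\]
Since $(N\rho_k^d)^{-1}=N^{-2\alpha_k/(2\alpha_k+d)}$, the claim follows from \eqref{eq:mse}.

(iii) Let $z_0=N^{-1/(2+d)}$ and $z_1=\Gamma_n^{-1/2}$. For $z\in[z_0,z_1]$ take $h=(Nz^2)^{-1/d}$. Proposition \ref{prop:ladder} gives a constant $C_0$ such that $e(x)\le C_0z$ unless $\bias_{j(h)}(x)>z$. If $x$ is farther than $\sqrt d\,h$ from the boundary of $\X$, the cells involved are whole cubes, and
\[
\bias_{j(h)}(x)\le C\sum_{l\ge j(h)}h_l^{-d}\int_{\|y\|\le\sqrt d\,h_l}|f(x+y)-f(x)|\,dy .
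\]
For $f\in\mathcal V$, the integral of the right-hand side over these $x$ is at most $C\sum_{l\ge j(h)}h_l\le Ch$. The remaining $x$ have measure at most $Ch$. By Markov's inequality, $e(x)\le C_0z$ outside a set of measure $Ch/z=CN^{-1/d}z^{-1-2/d}$. Integrating this tail bound and using \eqref{eq:mse}, we find that the risk is at most
\[
Cz_0^2+CN^{-1/d}\int_{z_0}^{z_1}z^{-2/d}dz+CN^{-1/d}z_1^{-1-2/d}.
\]
Since $\Gamma_n=n^{o(1)}$, this is $n^{-2/3+o(1)}$ for $d=1$ and $n^{-1/d+o(1)}$ for $d\ge2$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:price}]
Again put $N=n/\Gamma_n$. The stated parameters give
\[
h_L^d=h_0^d2^{-L^2}\le h_0^dN^{-\theta}=N^{-d/(2\alpha_-+d)}.
\]
So for large $n$, Proposition \ref{prop:ladder} applies to $h=N^{-1/(2\alpha+d)}$ for every $\alpha\in[\alpha_-,\alpha_+]$. By \eqref{eq:mse}, the risk at $x_0$ over $\mathcal C^\alpha$ is at most $CN^{-2\alpha/(2\alpha+d)}$, uniformly in $\alpha$. Hence $\Lambda(\fM)\le C\Gamma_n$.
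\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}(i)]
Define $e(x)$ with $\sigma_1=1$, let $j$ attain its minimum, and suppose $f(x)>e(x)$. Use the ballot $v_t=\sgn g_t(x)$, with $v_t=0$ in case of abstention. At levels $l\ge j$, every cell $A\ni x$ of positive probability has $f_A>\sqrt{\lambda/m_j(x)}$. Its labels therefore stochastically dominate fair signs, so $\bar v_l\ge0$. This replaces \eqref{eq:BE}, the only place where the lower bound on the variance was used. The bounds for $l\le j$ in the proof of Proposition \ref{prop:edge} are unchanged.

By Proposition \ref{prop:vote}, the hard vote at $x$ is correct with probability at least $1-n^{-2}$. The case $f(x)<-e(x)$ is symmetric. As in Theorem \ref{thm:rates}(i), $e(x)\le r:=C(\Gamma_n/n)^{\alpha/(2\alpha+d)}$ for all $x$. Hence $\mathcal E(\hat y)\le r\,\Prob_X(0<|f|\le r)+n^{-2}\le c_\gamma r^{1+\gamma}+n^{-2}$.
\end{proof}

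\begin{proof}[Proof of Proposition \ref{prop:offset}]
Let $f\in\mathcal C^\alpha$ and choose $j$ with $2^{-j}\asymp(\lambda/n)^{1/(2\alpha+d)}$. By the Chernoff and Gaussian tail bounds, with probability $1-O(n^{-2})$ we have $\nu_j\ge n2^{-jd}/2$, and the mean noise at every nonempty level $l$ is at most $\sqrt{6\lambda/\nu_l}$ in absolute value. Put $r=(\sqrt d\,2^{-j})^\alpha+2\sqrt{6\lambda/\nu_j}$.

On this event, both numbers at level $j$ are at most $f(x_0)+r$. So is the smaller number at every finer level. Since $2^j>\sum_{l<j}2^l$, the median is at most $f(x_0)+r$. By symmetry it is at least $f(x_0)-r$. Finally, $r\le C(\lambda/n)^{\alpha/(2\alpha+d)}$.
\end{proof}

\subsection{Proofs Related to General Median Ensembles}

\subsubsection{Proofs Related to Section \ref{sec:errorlow}}

In the next two proofs, all probabilities are conditional on $\mathcal G$. They thus refer only to the standard Gaussian vector $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$.

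\begin{proof}[Proof of Proposition \ref{prop:balance}]
Put $V_\pm=\sum_{t:\,\pm u_t>0}w_t\eins\{|\xi_t|\le|u_t|\}$. Almost surely,
\[
S(u)-S(-u)=2(V_+-V_-).
\]
Let $G=\{S(u)<0\}$ and $G'=\{S(-u)>0\}$. Outside $G\cup G'$ we have $V_-\le V_+$. The reflection $\varepsilon\mapsto-\varepsilon$ exchanges $G$ and $G'$ and preserves $V_-$. Hence
\[
\E V_-\le\E V_++2\,\E[V_-\eins_G].
\]
It therefore suffices to show that $\Prob(G\mid|\xi_t|\le y)\le7p(u)$ for all $t$ and all $y>0$.

Write $\varepsilon=Za_t/s_t+\varepsilon^\perp$, where $a_t=(a_{ti})_i$ and $Z=\xi_t/s_t$ is standard normal and independent of $\varepsilon^\perp$. Because all weights are nonnegative, $S(u)$ is nondecreasing in every $\varepsilon_i$. It is therefore nondecreasing in $Z$ for fixed $\varepsilon^\perp$. Thus $\psi(z)=\Prob(G\mid Z=z)$ is nonincreasing, and $\psi(-1)\Prob(Z\le-1)\le p(u)$.

If $y\le s_t$, the conditional probability in question is at most $\psi(-1)\le7p(u)$. If $y>s_t$, it is at most $p(u)/\Prob(|Z|\le1)\le2p(u)$.
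\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:halving}]
Call $t$ \emph{fine} if $u^{\alpha,r}_t>-r$, and \emph{coarse} otherwise. Split $\Psi=\Psi_{\rm f}+\Psi_{\rm c}$ accordingly.

\emph{Step 1: fine learners carry about half of $\Psi(r)$.} Apply Proposition \ref{prop:balance} to $u=u^{\alpha,r}$. Every coarse $t$ has $u_t\le-r$. Every $t$ with $u_t>0$ is fine and has $u_t\le r$. Hence $(1-14\eta)\Psi_{\rm c}(r)\le\Psi_{\rm f}(r)$, which gives
\begin{equation}\label{eq:half}
\Psi_{\rm c}(r)\le\frac{\Psi(r)}{2-14\eta},\qquad\Psi(r)\le3\Psi_{\rm f}(r).
\end{equation}

\emph{Step 2: fine learners are localized.} Let $\ball=\ball(x_0,(4r)^{1/\alpha})$ and $\tau=r/Q$. A fine $t$ satisfies $\sum_ia_{ti}\min\{\|X_i-x_0\|^\alpha,1\}<2r$. Outside $\ball$ this minimum is at least $4r$. Therefore
\begin{equation}\label{eq:local}
\sum_{i:\,X_i\in\ball}a_{ti}\ge\frac12,\qquad s_t\ge\frac\tau2 .
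\end{equation}
The second inequality follows from the first by the Cauchy--Schwarz inequality, since $\ball$ contains at most $\tau^{-2}$ design points.

\emph{Step 3: fine learners carry little weight near zero.} Now let $u=r_*-\tau\eins_\ball$. Passing from the target $r_*$ to $u$ shifts the label vector by a vector of norm at most one. The likelihood ratio of such a Gaussian shift has second moment at most $\exp(1)$. By the Cauchy--Schwarz inequality, $p(u)\le\sqrt{\exp(1)\eta}\le1/28$.

By \eqref{eq:local}, every fine $t$ has $u_t\le r_*-\tau/2\le-\tau/4$. Every $t$ has $u_t\le r_*$. Proposition \ref{prop:balance} thus gives $\Psi_{\rm f}(\tau/4)\le2\Psi(r_*)$.

For a fine $t$ we have $\tau/4\le s_t/2$. So on $[-\tau/4,\tau/4]$ the density of $\xi_t$ is at least $\exp(-1/8)$ times its maximum. It follows that $F_t(y)\le5(y/\tau)F_t(\tau/4)$ for all $y>0$. Consequently
\begin{equation}\label{eq:fine}
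\Psi_{\rm f}(y)\le10Q\,\frac yr\,\Psi(r_*)\qquad\text{for all }y>0.
\end{equation}
Both claims follow from \eqref{eq:half}, \eqref{eq:fine} and the monotonicity of $\Psi_{\rm c}$.
\end{proof}

\subsubsection{Proof of the Lower Bound}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:price}]
Let $\hat f$ be a median ensemble with price $\Lambda$. We may suppose $\Lambda\le4^{\sqrt{\log_2n}}$. Put
\[
\kappa=\frac{2(2\alpha_-+d)}{\alpha_-},\qquad N=\frac{n}{\Lambda\lambda^\kappa},\qquad r(\alpha)=N^{-\frac{\alpha}{2\alpha+d}}.
\]
As $\alpha$ runs through $[\alpha_-,\alpha_+]$, the number $r(\alpha)$ runs through $[r_*,r_0]$, where $r_*=r(\alpha_+)$ and $r_0=r(\alpha_-)$. We have $r_0/r_*=N^{\theta/2}$, and $r_0\le1/4$ for large $n$.

Suppose that $u\in\mathcal C^\alpha$ and $u(x_0)=r(\alpha)$. Under the target $u$, the event $S(u)<0$ implies an error of at least $r(\alpha)$. So Markov's inequality gives
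\begin{equation}\label{eq:markov}
\E\,p(u)\le(\Lambda N/n)^{\frac{2\alpha}{2\alpha+d}}\le\lambda^{-4}.
\end{equation}
Next put
\[
Q=(2\cdot4^{1/\alpha_-})^{d/2}\lambda\sqrt{n/N},\qquad J=\lceil\log_2(30Q)\rceil+2 .
\]
Then $J=\frac12\log_2\Lambda+O(\log\lambda)$, and $J\le\lambda$ for large $n$. The expected number of design points in $\ball(x_0,(4r(\alpha))^{1/\alpha})$ is at most
\begin{equation}\label{eq:count}
n\,(2\cdot4^{1/\alpha_-})^dN^{-\frac d{2\alpha+d}}=\lambda^{-2}\bigl(Q/r(\alpha)\bigr)^2.
\end{equation}

Define $r_{i+1}=2^{-i}r_i/\lambda$ for $0\le i<J$. We claim that
\begin{equation}\label{eq:claim}
r_J<4Qr_* .
\end{equation}
Suppose not. Then each $r_i$ lies in $[4Qr_*,r_0]$, so $r_i=r(\alpha^{(i)})$ for some $\alpha^{(i)}\in[\alpha_-,\alpha_+]$. Let $\eta=\lambda^{-2}$. The hypotheses of Proposition \ref{prop:halving} for the pairs $(\alpha^{(i)},r_i)$, $0\le i<J$, consist of $2J+1$ events in $\mathcal G$. By \eqref{eq:markov}, \eqref{eq:count} and Markov's inequality, each fails with probability at most $\lambda^{-2}$. So we can fix a realization for which all of them hold.

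Put $\chi_i=2^i\Psi(r_i)/(30Q\Psi(r_*))$. Proposition \ref{prop:halving} gives $\chi_0\le1$. Inequality \eqref{eq:halving} with $r=r_i$ and $y=r_{i+1}$ gives
\[
\chi_{i+1}\le\frac{\chi_i}{1-7\eta}+\frac2{3\lambda}.
\]
Since $J\le\lambda$, it follows that $\chi_J\le\frac53(1-7\lambda^{-2})^{-\lambda}\le2$ for large $n$. Therefore
\[
\Psi(r_J)\le60Q\,2^{-J}\Psi(r_*)\le\Psi(r_*)/2 .
\]
This is impossible, because $r_J\ge r_*$ and $\Psi$ is positive and increasing. So \eqref{eq:claim} holds.

Taking logarithms in \eqref{eq:claim} and using $4Q\le2^J$, we obtain
\[
\frac\theta2\log_2N=\log_2\frac{r_0}{r_*}<\frac{J(J-1)}2+J\log_2\lambda+J .
\]
Also $\theta\log_2(n/N)\le2\log_2Q\le2J$. Together these give $\theta\log_2n\le(J+\log_2\lambda+2)^2$. Hence
\[
\tfrac12\log_2\Lambda\ge\sqrt{\theta\log_2n}-O(\log\lambda),
\]
which is the asserted bound.
\end{proof}

\subsection{Proofs Related to Mean Ensembles}

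\begin{proof}[Proof of Proposition \ref{prop:mean}]
Let $s^2=\sum_ia_i(X)^2$ and $\xi=\sum_ia_i(X)(Y_i-f(X_i))$. All targets considered satisfy $|f|\le1/2$. So given $\mathcal G$ and $X$, the variable $\xi$ is centered, with variance at least $3s^2/4$ and fourth moment at most $Cs^4$. By H\"older's inequality its negative part has mean at least $cs$. The Paley--Zygmund inequality then gives an absolute constant $c_0>0$ with
\begin{equation}\label{eq:PZ}
\Prob(\xi<-c_0s\mid\mathcal G,X)\ge c_0 .
\end{equation}
The hypothesis therefore implies $\Prob(s>r/c_0)\le c_1/c_0$.

The cube containing $X$ holds more than $nh^d/\sqrt{c_1}$ design points with probability at most $\sqrt{c_1}$. Outside these two events, the Cauchy--Schwarz inequality bounds the total weight $\sum a_i(X)$ of this cube by $c_1^{1/4}/c_0$. Choose $c_1$ small. Then, with probability at least $2^{-d-1}$, the point $X$ lies in the concentric cube of side $h/2$ and the weight of its cube is at most $1/4$. This event does not involve the labels.

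Now choose the $M$ cubes of $\mathcal A$ uniformly at random. The cube of $X$ is chosen with probability $Mh^d$. Given this, the total weight of the other chosen cubes has mean at most $Mh^d\le1/8$. So it is at most $1/4$ with probability at least $1/2$. When all these events occur, $f(X)=\zeta/2$ and $\sum_ia_i(X)f(X_i)\le0$. By \eqref{eq:PZ}, $g(X)<0$ then has conditional probability at least $c_0$. Averaging over $\mathcal A$ proves the claim with $c_2=2^{-d-2}c_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
(i) For the upper bound, put $N=n^{1/(1+\theta)}$ and $h=N^{-1/(2\alpha_-+d)}$. Average the labels in $\ball(x_0,h)$, or all labels if this ball contains no design point. After clipping, the risk over $\mathcal C^\alpha$ is at most $C(h^{2\alpha}+(nh^d)^{-1})$. Since $nh^d=N^{2\alpha_+/(2\alpha_++d)}$, this is at most $CN^{-2\alpha/(2\alpha+d)}$ for all $\alpha\in[\alpha_-,\alpha_+]$.

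For the lower bound, regard the mean ensemble as a median ensemble with one member. Use the notation $r_0,r_*$ from the proof of Theorem \ref{thm:price}, now with $N=n/(C_1\Lambda)$. The constant $C_1$ is chosen so that the middle term of \eqref{eq:markov} is at most $1/100$. If $r_0>1/4$, then $N$ is bounded and there is nothing to prove.

Otherwise, Markov's inequality gives a realization of $\mathcal G$ with $p(u^{\alpha_-,r_0})\le1/10$ and $p(r_*)\le1/10$, and with at most $Cn/(Nr_0^2)$ design points in $\ball(x_0,(4r_0)^{1/\alpha_-})$. The first condition forces $u_1^{\alpha_-,r_0}>0$. As in \eqref{eq:local}, this gives $s_1\ge cr_0\sqrt{N/n}$. The second condition forces $s_1\le r_*$. Hence $n/N\ge c(r_0/r_*)^2=cN^\theta$, and so $\Lambda\ge cn^{\theta/(1+\theta)}$.

(ii) Suppose that the maximal risk is at most $\delta n^{-1/(d+1)}$, where $0<\delta\le c_1^2$. Take $r^2=\delta n^{-1/(d+1)}/c_1$ and $h=1/\lceil n^{1/(d+1)}\rceil$. By Markov's inequality, the hypotheses of Proposition \ref{prop:mean} hold for large $n$. Apply it with $\varphi_A=\eins_A$, $M=h^{1-d}$ and $\zeta=1/(2d)$. The resulting target lies in $\mathcal V$, since each cube has perimeter $2dh^{d-1}$. Its risk is at least $c_2h\zeta^2/4\ge cn^{-1/(d+1)}$. This is a contradiction if $\delta$ is a small enough constant.
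\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}(ii)]
Put $N=n^{1/(1+\theta)}$. Suppose that the maximal excess risk over $\mathcal C^{\alpha}$ is at most $\delta N^{-\alpha/(2\alpha+d)}$ for both $\alpha=\alpha_\pm$. Take
\[
r=(\delta/c_1)N^{-\frac{\alpha_+}{2\alpha_++d}},\qquad h=1/\bigl\lceil N^{\frac1{2\alpha_-+d}}\bigr\rceil .
\]
Under the constant target $r$ the excess risk is $r\,\Prob(g(X)\le0)$, so $\Prob(g(X)\le0)\le c_1$. Also $r^2nh^d\le(\delta/c_1)^2\le c_1$ for small $\delta$.

Apply Proposition \ref{prop:mean} with $\varphi_A(x)=\min\{1,4\,\mathrm{dist}(x,\mathbb R^d\setminus A)/h\}$, $M=\lfloor h^{-d}/8\rfloor$ and $\zeta=(h/4)^{\alpha_-}$. The resulting target lies in $\mathcal C^{\alpha_-}$. Its excess risk is at least $c_2Mh^d\zeta/2\ge cN^{-\alpha_-/(2\alpha_-+d)}$, which is a contradiction for small $\delta$.
\end{proof}

\section{Conclusion}

A parallel ensemble of label-independent histograms is locally adaptive when its bin widths and subsamples are suitably randomized and its predictions are combined by a vote. For H\"older exponents up to one, no sequential method can improve its worst-case pointwise rates by a power of $n$. The polynomial loss of PEHT under varying smoothness is therefore due to the mean rather than to parallel training. Voting has a smaller cost of its own. Each finer resolution must outvote all coarser ones while keeping its own votes balanced when the target is smooth. This makes the price of adaptation $4^{\sqrt{\theta\log_2n}}$, up to logarithmic factors.

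\end{document}
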